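# Tight Communication Bounds for One-Round Binary Summation from Anonymous Messages under Pure Differential Privacy with Fixed ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghazi, Golowich, Kumar, Manurangsi, Pagh and Velingker (ITC 2020) showed that $n$ users can sum their bits in the shuffled model, with pure differential privacy and constant error, by sending $O(\log n)$ bits each. They also proved that $\Omega(\sqrt{\log n})$ bits are necessary, and asked for the optimal communication. We answer this question for non-interactive protocols with private randomness, for every fixed $\varepsilon>0$ and all sufficiently large $n$. Specifically:

- Over an alphabet of $k\le 2^{\sqrt{\log n}}$ symbols, and with users allowed to vary how many messages they send, the optimal number of messages per user is $\Theta_\varepsilon((\log n)^{\gamma_k})$, where
$$\gamma_k=\frac{2^{k-1}}{2^k-1}=1,\ \tfrac23,\ \tfrac47,\ \tfrac8{15},\ \dots$$
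In particular, $\Theta_\varepsilon(\log^{2/3}n)$ one-bit messages are necessary and sufficient.
- When all messages have the same length, the optimal number of bits per user is $\Theta_\varepsilon(\sqrt{\log n}\cdot\log\log\log\log n)$. When lengths may differ, the optimal worst-case number of bits is $\Theta_\varepsilon(\sqrt{\log n})$.

Our upper bounds hold in the worst case, with error arbitrarily close to that of the central discrete Laplace mechanism. Our lower bounds hold even for error $n^{1/2-\Omega(1)}$, and the bound on messages applies to their expected number. The same squaring recurrence produces the exponents $\gamma_k$ in the protocol and in the lower bound.

## 1 Introduction

In the *shuffled* model of differential privacy (DP) [DMNS06, BEM+17, CSU+19, EFM+19], an analyzer receives the users' messages without learning who sent which. Anonymity can greatly improve accuracy. Estimating a sum of $n$ bits requires error $\Omega(\sqrt n)$ when each user's report must be private by itself [BNO08, CSS12], while shuffling permits error independent of $n$. This paper determines how much communication that improvement costs under *pure* DP.

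**Pure Summation.** Ghazi et al. [GGK+20] gave the first pure-DP shuffled protocol with constant error. Each of its users sends $O(\log n/\varepsilon)$ one-bit messages. Cheu and Yan [CY22] reached the optimal error $O(1/\varepsilon)$ with polynomially many messages. Ghazi, Kumar and Manurangsi [GKM24] then obtained this error with $O(\log n/\varepsilon)$ one-bit messages in expectation, although their worst-case number is unbounded. To our knowledge, no protocol with constant error and $o(\log n)$ bits per user was known.

**Lower Bounds.** It is proved in [GGK+20] that error $n^{1/2-\Omega(1)}$ requires $\Omega_\varepsilon(\sqrt{\log n})$ bits in the worst case. The proof uses two facts about a user's output distributions on inputs $0$ and $1$: their moment generating functions (MGFs) have a bounded ratio, and their total variation distance is close to one. The same paper shows that these two facts cannot yield a better bound. Its example, a pair of discrete Gaussians on the even and the odd integers, does not give a summation protocol, and the gap between $\sqrt{\log n}$ and $\log n$ was left open.

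### 1.1 Main Results

All protocols in this paper are non-interactive and use private randomness. "Error" means expected absolute error on the worst input, and $\gamma_k=2^{k-1}/(2^k-1)$.

**Theorem 1 (Protocol).** *Fix $0<\varepsilon'<\varepsilon$. For all sufficiently large $n$ and every $k\ge1$, there is an $\varepsilon$-DP shuffled protocol for binary summation over $k$ symbols that has error at most $1/\sinh\varepsilon'+1/n$, and in which no user ever sends more than $O_{\varepsilon,\varepsilon'}((\log n)^{\gamma_k})$ messages.*

For comparison, the central discrete Laplace mechanism [GRS09] has error $1/\sinh\varepsilon$. Our second result shows that every exponent in Theorem 1 is optimal.

**Theorem 2 (Lower Bound).** *Fix $\varepsilon>0$ and $\chi\in(0,1/2)$. For all sufficiently large $n$ and every $k\ge1$, any $\varepsilon$-DP shuffled protocol for binary summation over $k$ symbols with error at most $n^{1/2-\chi}$ has a user who, on some input, sends*
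$$\Omega_{\varepsilon,\chi}\Big(\min\Big\{(\log n)^{\gamma_k},\ \frac{\log n}{\log(k+1)}\Big\}\Big)$$
*messages in expectation.*

The constants do not depend on $k$, and the two theorems match for all $k\le2^{\sqrt{\log n}}$. We can therefore optimize over the alphabet.

**Theorem 3 (Bit Complexity).** *Fix $\varepsilon>0$ and $\chi\in(0,1/2)$, let $n$ be sufficiently large, and let $2/\varepsilon\le\alpha\le n^{1/2-\chi}$. The least worst-case number of bits per user of an $\varepsilon$-DP shuffled protocol for binary summation with error at most $\alpha$ is*

1. *$\Theta_{\varepsilon,\chi}(\sqrt{\log n}\cdot\log\log\log\log n)$ if all messages have the same length;*
2. *$\Theta_{\varepsilon,\chi}(\sqrt{\log n})$ if messages are nonempty bit strings of arbitrary lengths.*

### 1.2 Implications

**The Communication Gap.** Part 1 of Theorem 3 uses the cost measure of [GGK+20]. Their upper bound can thus be improved almost quadratically. Their lower bound can be improved by a factor of order $\log\log\log\log n$, and no further.

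**One-Bit Messages.** For fixed $k$ and $\varepsilon$, and $n\to\infty$, we also determine the dependence on $\varepsilon$: the optimum is $\Theta((\log n/\varepsilon)^{\gamma_k})$ (Theorems 5 and 10). For one-bit messages this gives $\Theta((\log n/\varepsilon)^{2/3})$. If the number of one-bit messages is fixed in advance, as in the protocol of [GGK+20], then the setting is equivalent to $k=1$. Their $O(\log n/\varepsilon)$ messages are optimal in that class.

**Worst-Case vs Expected Communication.** Section 5 of the arXiv version of [GKM24] asks for an error-optimal protocol with a bounded number of messages, and for a lower bound on the expected number of messages. For fixed $\varepsilon$, Theorems 1 and 2 provide both.

### 1.3 Overview of Techniques

**Protocol.** Consider two symbols with weights $1$ and $W$. To encode an integer $y$, a user rounds it to a random multiple $U$ of $W$. Up to public offsets, the user then sends $y-U$ light symbols and $U/W$ heavy ones. Privacy requires that moving one unit from one encoded integer to another barely changes the law of the sum of the two encodings.

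We round with a discrete Gaussian. The key point is that a variance parameter of order $W$ suffices, although the usual smoothing of the lattice $W\mathbb Z$ needs order $W^2$. Tails of mass $1/\mathrm{poly}(n)$ can be cut off, because a rare input-independent output covers them. This costs about $\sqrt{W\log n}$ light symbols. Encoding noise of magnitude $\log n$ costs about $(\log n)/W$ heavy symbols, and the two costs balance at $\log^{2/3}n$. With more symbols, each weight is roughly a common factor times the square of the previous weight.

The rare common output and the use of discrete Gaussians come from [GGK+20]. Splitting Laplace noise into negative binomial shares follows [BBGN20, GKMP20, GKM24]. Gaussian digit decompositions are familiar from lattice cryptography [MP12].

**Lower Bound.** We keep the MGF condition of [GGK+20], but draw a stronger conclusion from accuracy. Over a small alphabet, some affine function must map every likely output of a user to that user's bit. This extends the total variation argument of [CSS12], and it excludes the even/odd example.

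We then find an exponential tilt under which both output distributions concentrate near one lattice point. This refines the quadratic dual certificate of [GGK+20, Section 4.2], and removes a factor of $\log k$ that would spoil Theorem 3.

If the nearby support points all lay in a subspace on which the affine function has a short gradient, then tilting along that gradient would violate the MGF condition. So a nearby point lies outside the subspace. Adding this point increases the dimension and roughly squares our bound on the gradient. The dimension cannot exceed $k$, which gives the exponent $\gamma_k$. (The same exponents arise from a similar recurrence in batched bandits [PRCS16].)

### 1.4 Organization

Section 2 fixes the model. Section 3 gives the protocol and Section 4 the lower bound. Section 5 derives Theorem 3, and Section 6 lists open questions.

## 2 Preliminaries

We identify a multiset of messages from $[k]$ with its histogram in $\mathbb Z_{\ge0}^k$. A shuffled list carries the same information as its histogram.

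**Definition 4 (Protocols).** In a protocol over $k$ symbols, user $i$ with input $b\in\{0,1\}$ outputs a random $X_i^b\in\mathbb Z_{\ge0}^k$, independently of the other users. The analyzer sees $V=\sum_iX_i^{x_i}$ and outputs an estimate of $\sum_ix_i$. The protocol is *$\varepsilon$-DP* if changing one input changes each probability $\Pr[V=v]$ by a factor of at most $e^\varepsilon$.

Different users may use different randomizers. Sending *exactly* $m$ messages over $k+1$ symbols is equivalent to sending *at most* $m$ messages over $k$ symbols: one drops the last symbol, or pads with it.

We write $\log$ for $\log_2$, $\|\cdot\|$ for the Euclidean norm, $e_i$ for the standard basis vectors, and $*$ for convolution. Inequalities between measures on $\mathbb Z^k$ are pointwise. They are preserved by convolution with a nonnegative measure. We will often use
$$\gamma_k=\frac12+\frac1{2(2^k-1)},\qquad 2^{-k-1}<\gamma_k-\frac12\le2^{-k}.\tag{1}$$

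## 3 Pure Binary Summation with Few Messages

The formal version of Theorem 1 is as follows.

**Theorem 5.** *Fix $0<\varepsilon'<\varepsilon$. Let $\eta=\min\{\varepsilon',\varepsilon-\varepsilon'\}/4$ and $\Lambda=5\ln n/\eta$. For all sufficiently large $n$ and every $k\ge1$, there is an $\varepsilon$-DP protocol over $k$ symbols with error at most $1/\sinh\varepsilon'+1/n$, in which each user always sends $O(2^{-j}\Lambda^{\gamma_k})$ copies of symbol $j$. The implied constant is absolute.*

In this section, "sufficiently large" depends only on $\varepsilon$ and $\varepsilon'$. Let $k_0=\lfloor\log\log\Lambda\rfloor-1$. By (1), $\Lambda^{\gamma_{k_0}}\le16\sqrt\Lambda$, so for $k>k_0$ we can use only the first $k_0$ symbols. From now on assume $k\le k_0$, so that $2^k\le\frac12\log\Lambda$.

### 3.1 The Protocol

Set
$$G=\lceil\Lambda^{1/(2^k-1)}\rceil,\qquad D=\lceil\Lambda\rceil,\qquad W_j=8^jG^{2^j-1},\qquad R_j=2\sqrt{2^j\Lambda W_j}\qquad(0\le j<k).$$
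Then $W_0=1$ and $W_{j-1}$ divides $W_j$. For large $n$,
$$W_{k-1}\le8^k\,2^{2^{k-1}}\Lambda^{1/2}\le(\log\Lambda)^3\Lambda^{3/4}\le\Lambda.\tag{2}$$
In particular $R_j\ge W_j$.

**Encoding.** For an integer $y$ with $|y|\le D$, put $U_0=y$ and $U_k=0$. Independently for each $1\le j<k$, draw $U_j\in W_j\mathbb Z\cap[y-R_j,y+R_j]$ with
$$\Pr[U_j=u]\ \propto\ \exp\big(-\eta2^{-j}(u-y)^2/W_j\big).$$
Define $\mathrm{Enc}(y)\in\mathbb Z^k$ by $\mathrm{Enc}(y)_j=(U_{j-1}-U_j)/W_{j-1}$. By telescoping,
$$\sum_{j=1}^kW_{j-1}\,\mathrm{Enc}(y)_j=y.\tag{3}$$

Let $N_j=\lfloor32\cdot2^{-j}\sqrt{G\Lambda}\rfloor$ and $B=\mathbb Z^k\cap\prod_j[-3N_j,3N_j]$. Note that $\Lambda^{\gamma_k}\le\sqrt{G\Lambda}\le\sqrt2\,\Lambda^{\gamma_k}$.

**Lemma 6.** *We always have $|\mathrm{Enc}(y)_j|\le N_j$. Moreover, $|B|\le n$.*

*Proof.* For $j<k$ we have $W_j/W_{j-1}^2=8^{2-j}G$, and so
$$|\mathrm{Enc}(y)_j|\le2R_j/W_{j-1}=32\cdot2^{-j}\sqrt{G\Lambda}.$$
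For $j=k$, inequality (2) gives $|U_{k-1}|\le D+R_{k-1}\le2^{k+1}\Lambda$, while $W_{k-1}\ge8^{k-1}\Lambda^{1-\gamma_k}$. Hence $|\mathrm{Enc}(y)_k|\le16\cdot4^{-k}\Lambda^{\gamma_k}$. The coordinates are integers, so the first claim follows. Finally, $|B|\le(150\Lambda)^{k_0}=n^{o(1)}$. ∎

**Noise.** Let $\rho=e^{-\varepsilon'}$, so that $\rho^D\le e^{-4\eta\Lambda}=n^{-20}$. Let $\nu$ be the distribution on $\{0,\dots,D\}$ determined by
$$(a+1)\,\nu(a+1)=\rho\,(a+1/n)\,\nu(a)\qquad(0\le a<D).\tag{4}$$
This is the negative binomial distribution with generating function $\big((1-\rho)/(1-\rho z)\big)^{1/n}$, conditioned on being at most $D$.

> **Algorithm 1: Randomizer on input $x$.** All draws and encodings are independent.
> 1. With probability $p=n^{-4}$, let $Y$ be uniform on $B$. Otherwise let $Y=\mathrm{Enc}(x)$.
> 2. Draw $\xi^+,\xi^-\sim\nu$.
> 3. Send the histogram $(5N_1,\dots,5N_k)+Y+\mathrm{Enc}(\xi^+)+\mathrm{Enc}(-\xi^-)$.

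> **Algorithm 2: Analyzer on histogram $V$.**
> 1. Compute $\sum_jW_{j-1}(V_j-5nN_j)$.
> 2. Return the nearest point of $[0,n]$.

### 3.2 Privacy Analysis

Let $\mathcal E_y$ be the law of $\mathrm{Enc}(y)$, and let $\mathcal U$ be the uniform distribution on $B$. We need two properties of the encoding, proved in Section 3.3.

**Lemma 7.** *Let $\sigma\in\{-1,1\}$. Whenever all subscripts are integers in $[-D,D]$,*
$$\mathcal E_y*\mathcal E_{y'}\le n\cdot\mathcal U*\mathcal E_{y''},\tag{5}$$
$$\mathcal E_y*\mathcal E_{y'}\le e^{\varepsilon-\varepsilon'}\,\mathcal E_{y-\sigma}*\mathcal E_{y'+\sigma}+n^{-12}\,\mathcal U*\mathcal E_{y'}.\tag{6}$$

These properties let the encoded noise absorb a change of input.

**Lemma 8.** *Let $\{x,x'\}=\{0,1\}$ and $\sigma=x-x'$. Let $\mathcal F$ be the law of $\sum_{i=1}^n\mathrm{Enc}(\sigma\xi_i)$, where the $\xi_i\sim\nu$ are independent. Then*
$$\mathcal E_x*\mathcal F\le e^\varepsilon\,\mathcal E_{x'}*\mathcal F+2n^{-12}\,\mathcal U*\mathcal F.$$

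We first deduce the theorem.

*Proof of Theorem 5.*

**Communication.** By Lemma 6, coordinate $j$ of the vector sent lies in $[0,10N_j]$. So this vector is a valid histogram, of the claimed size.

**Accuracy.** A sum of $n$ unconditioned negative binomial shares is geometric with ratio $\rho$. The probability that some share exceeds $D$ is therefore at most $\rho^D$. Also, the probability that some user draws $Y$ from $\mathcal U$ is at most $n^{-3}$.

By (3), the value in Step 1 of Algorithm 2 is thus within total variation distance $n^{-3}+2n^{-20}\le n^{-2}$ of $\sum_ix_i+\zeta$, where $\zeta$ is a difference of two independent geometric variables. We have $\Pr[\zeta=z]\propto\rho^{|z|}$ and $\mathbb E|\zeta|=2\rho/(1-\rho^2)=1/\sinh\varepsilon'$. Step 2 never increases the error, and caps it at $n$. So the error is at most $1/\sinh\varepsilon'+1/n$.

**Privacy.** Suppose one user's input changes from $x$ to $x'$. Let $\mathcal Y_x=(1-p)\mathcal E_x+p\,\mathcal U$. By Lemma 8,
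$$\mathcal Y_x*\mathcal F\le e^\varepsilon(1-p)\,\mathcal E_{x'}*\mathcal F+(p+2n^{-12})\,\mathcal U*\mathcal F\le e^\varepsilon\,\mathcal Y_{x'}*\mathcal F,$$
since $2n^{-8}\le e^\varepsilon-1$ for large $n$. The view $V$ is the sum of three independent parts: this user's $Y$, all the encoded noise of sign $\sigma$, and a remainder whose law does not depend on this user's input. The second part has law $\mathcal F$. Convolving with the law of the remainder proves $\varepsilon$-DP. ∎

*Proof of Lemma 8.* For $a\in\{0,\dots,D\}^n$ put $\pi(a)=\prod_i\nu(a_i)$ and $\mathcal F_a=\mathcal E_{\sigma a_1}*\dots*\mathcal E_{\sigma a_n}$, so that $\mathcal F=\sum_a\pi(a)\mathcal F_a$. Define
$$\pi(a,i)=\pi(a)\,\frac{a_i+1/n}{\|a\|_1+1}.$$
Since $\sum_i\pi(a,i)=\pi(a)$, we have $\mathcal E_x*\mathcal F=\sum_{a,i}\pi(a,i)\,\mathcal E_x*\mathcal F_a$. We split this sum in two.

**Terms with $a_i<D$.** Let $a'=a+e_i$. By (4) and (6),
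$$\pi(a,i)=e^{\varepsilon'}\pi(a')\frac{a'_i}{\|a'\|_1},\qquad\mathcal E_x*\mathcal F_a\le e^{\varepsilon-\varepsilon'}\mathcal E_{x'}*\mathcal F_{a'}+n^{-12}\,\mathcal U*\mathcal F_a.$$
The map $(a,i)\mapsto(a',i)$ is injective, and $\sum_ia_i'/\|a'\|_1=1$. These terms therefore sum to at most $e^\varepsilon\mathcal E_{x'}*\mathcal F+n^{-12}\,\mathcal U*\mathcal F$.

**Terms with $a_i=D$.** Let $a''=a-De_i$. By (4), $\pi(a,i)\le\pi(a)\le\rho^D\pi(a'')\le n^{-20}\pi(a'')$. By (5), $\mathcal E_x*\mathcal F_a\le n\,\mathcal U*\mathcal F_{a''}$. Each $a''$ arises from at most $n$ pairs $(a,i)$, so these terms sum to at most $n^{-18}\,\mathcal U*\mathcal F$. ∎

### 3.3 Moving a Unit Between Encodings: Proof of Lemma 7

We begin with untruncated Gaussians on a single lattice.

**Lemma 9.** *Let $W,\theta>0$. For $c\in\mathbb R$, let $g_c$ be the distribution on $W\mathbb Z$ with $g_c(u)\propto e^{-\theta(u-c)^2/W}$. Then for all $y,y'$ and $\sigma\in\{-1,1\}$,*
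$$g_y*g_{y'}\le e^{4\theta}\,g_{y-\sigma}*g_{y'+\sigma}.$$

*Proof.* Let $\Phi_\theta(c)=\sum_{u\in W\mathbb Z}e^{-\theta(u-c)^2/W}$, and let $\mu(c)$ be the mean of $g_c$. Differentiation gives
$$(\ln\Phi_\theta)'(c)=\frac{2\theta}W(\mu(c)-c),\qquad\mu'(c)=\frac{2\theta}W\mathrm{Var}(g_c)\ge0.$$
By symmetry, $\mu(c)=c$ for $c\in(W/2)\mathbb Z$. Monotonicity then gives $|\mu(c)-c|\le W/2$ for all $c$. Hence $\ln\Phi_\theta$ is $\theta$-Lipschitz, and likewise $\ln\Phi_{2\theta}$ is $2\theta$-Lipschitz.

For $s\in W\mathbb Z$, completing the square gives
$$(g_y*g_{y'})(s)=e^{-\theta(s-y-y')^2/(2W)}\cdot\frac{\Phi_{2\theta}\big((s+y-y')/2\big)}{\Phi_\theta(y)\,\Phi_\theta(y')}.$$
Replacing $(y,y')$ by $(y-\sigma,y'+\sigma)$ preserves the first factor and moves each of the three arguments by one. So the logarithm changes by at most $2\theta+\theta+\theta$. ∎

*Proof of Lemma 7.* Both inequalities are trivial outside the support of $\mathcal E_y*\mathcal E_{y'}$, so let $s$ be in this support. By Lemma 6, $s-\mathrm{Enc}(y'')$ always lies in $B$. Therefore
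$$(\mathcal U*\mathcal E_{y''})(s)=1/|B|\ge1/n,\tag{7}$$
which proves (5).

For (6), let $\widetilde{\mathcal E}_y$ be the law of the encoding without the restrictions $|U_j-y|\le R_j$. The sum of two encodings is a fixed function of $y+y'$ and of the independent sums $U_j+U_j'$ for $1\le j<k$. Apply Lemma 9 to each of these sums, with $\theta_j=\eta2^{-j}$. Since $\sum_j4\theta_j\le4\eta\le\varepsilon-\varepsilon'$, we obtain
$$\widetilde{\mathcal E}_y*\widetilde{\mathcal E}_{y'}\le e^{\varepsilon-\varepsilon'}\,\widetilde{\mathcal E}_{y-\sigma}*\widetilde{\mathcal E}_{y'+\sigma}.\tag{8}$$

It remains to bound the effect of truncation. We have $\theta_jR_j^2/W_j=20\ln n$, and $\theta_jR_j\ge2\eta\sqrt\Lambda\ge1$ for large $n$. The unnormalized weight of the points with $|u-y|>R_j$ is thus at most
$$2\sum_{i\ge0}e^{-\theta_j(R_j+iW_j)^2/W_j}\le2n^{-20}\sum_{i\ge0}e^{-2\theta_jR_ji}\le4n^{-20}.$$
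By (2), the lattice point nearest to $y$ has weight at least $e^{-\theta_jW_j/4}\ge n^{-5}$. So each truncation removes probability at most $4n^{-15}$.

Truncation therefore changes each convolution in (8) by at most $8kn^{-15}\le n^{-14}$ in total variation. Hence (8) holds for the truncated encodings at $s$, with an additive error of at most $(1+e^\varepsilon)n^{-14}\le n^{-13}$. By (7), this error is at most $n^{-12}(\mathcal U*\mathcal E_{y'})(s)$. ∎

## 4 Lower Bound for Binary Summation

We now prove Theorem 2, together with its refinement for fixed $k$. Write $L=\ln n$.

**Theorem 10.** *Fix $\varepsilon>0$ and $\chi\in(0,1/2)$. Consider an $\varepsilon$-DP protocol over $k$ symbols with error at most $n^{1/2-\chi}$, and let $m=\max_{i,b}\mathbb E\|X_i^b\|_1$.*

1. *If $n\ge n_0(\varepsilon,\chi)$, then $m=\Omega_{\varepsilon,\chi}(\min\{L^{\gamma_k},L/\ln(k+1)\})$.*
2. *If $n\ge n_1(\varepsilon,\chi,k)$, then $m\ge\frac{\chi}{7000}(L/\varepsilon)^{\gamma_k}$.*

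A protocol without messages has error at least $n/2$, so we may assume $0<m<\infty$. Set
$$M=6m,\qquad T=\frac{\chi L}{16M},\qquad C=\frac MT,\qquad\beta=n^{-\chi/2}=e^{-8MT},$$
and let $\Delta=\{h\in\mathbb Z_{\ge0}^k:\|h\|_1\le M\}$. The *heavy outputs* of user $i$ on input $b$ are
$$H_i^b=\{h\in\Delta:\Pr[X_i^b=h]\ge\beta\}.$$
For a finitely supported $f:\mathbb Z^k\to\mathbb R_{\ge0}$, write $\hat f(t)=\sum_hf(h)e^{\langle t,h\rangle}$.

**Definition 11 (Decodability).** Two sets $H^0,H^1\subseteq\mathbb Z^k$ are *decodable* if some affine function $w:\mathbb R^k\to\mathbb R$ equals $0$ on $H^0$ and $1$ on $H^1$.

Decodable sets are disjoint. The proof rests on three lemmas. The first uses only privacy and the second only accuracy. In both, $n$ is sufficiently large in terms of $\varepsilon$ and $\chi$.

**Lemma 12.** *Suppose $|\Delta|\le e^{MT}$. For every user $i$ there are nonzero functions $f_0,f_1\ge0$, with supports $H_i^0$ and $H_i^1$, such that*
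$$e^{-2\varepsilon}\le\hat f_1(t)/\hat f_0(t)\le e^{2\varepsilon}\qquad\text{whenever }\|t\|_\infty\le7T.\tag{9}$$

**Lemma 13.** *Suppose $|\Delta|\le e^{MT}$.*

- *(a) For some user $i$, the sets $H_i^0,H_i^1$ are disjoint.*
- *(b) If also $k\le\ln L$ and $M\le L^2$, then for some user they are decodable.*

The third lemma is geometric. Let $\tau=(1-e^{-2\varepsilon})/(2e^{2\varepsilon})$. Call a number $Z$ *valid* if $Z=(1+4\sqrt C)^k$, or if $T\ge\ln(2k+1)$ and $Z=e^{1+C}$.

**Lemma 14.** *Let $f_0,f_1\ge0$ be nonzero functions supported in $\Delta$ that satisfy (9).*

- *(a) If their supports are disjoint and $T\ge\ln(2k+1)$, then $C\ge1/(4+4\varepsilon)$.*
- *(b) Suppose their supports are decodable, and $K\ge24\varepsilon$ satisfies $Ze^{-K^2C/2}<\tau$ for some valid $Z$. Then $M\ge\big(MT/(3K)\big)^{\gamma_k}$.*

*Proof of Theorem 10.*

**Part 1.** If $T<\ln(2k+1)$, then $m=\chi L/(96T)=\Omega_\chi(L/\ln(k+1))$ and we are done. Otherwise $|\Delta|\le(k+1)^M\le e^{MT}$ and $M\le L$. Lemmas 12, 13(a) and 14(a) give $C\ge1/(4+4\varepsilon)$, so
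$$M^2=C\cdot MT=\Omega_{\varepsilon,\chi}(L).$$
If $k>\ln L$, then $L^{\gamma_k}\le e\sqrt L$ by (1), and we are again done.

Suppose $k\le\ln L$. Since $C\ge1/(4+4\varepsilon)$, there is a $K\ge\max\{1,24\varepsilon\}$ depending only on $\varepsilon$ with $e^{1+C-K^2C/2}<\tau$. Lemmas 12, 13(b) and 14(b) give
$$M\ge\Big(\frac{\chi L}{48K}\Big)^{\gamma_k}\ge\frac\chi{48K}L^{\gamma_k}.$$

**Part 2.** Let $k$ be fixed. We may assume $M\le L^2$, as the claim is otherwise immediate for large $n$. Then $|\Delta|\le(L^2+1)^k\le e^{MT}$ and $k\le\ln L$ for large $n$.

By Part 1 and $\gamma_k>1/2$, the quantity $C=16M^2/(\chi L)$ tends to infinity with $n$. So for large $n$, Lemma 14(b) applies with $Z=(1+4\sqrt C)^k$ and $K=24\varepsilon$. Together with Lemmas 12 and 13(b), it gives
$$6m\ge\Big(\frac{\chi L}{1152\,\varepsilon}\Big)^{\gamma_k}\ge\frac{\chi}{1152}\Big(\frac L\varepsilon\Big)^{\gamma_k}.\qquad∎$$

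### 4.1 From Privacy to a Bounded Ratio on Heavy Outputs

The first step below is the MGF argument of [GGK+20, Section 4.1]. We use it only at negative arguments, where long outputs contribute little. This is why a bound on the expected number of messages is enough.

*Proof of Lemma 12.* For $s\in(-\infty,0]^k$, the quantity $\mathbb E e^{\langle s,V\rangle}$ is a product with one factor in $(0,1]$ for each user. By privacy, it changes by a factor of at most $e^\varepsilon$ when $x_i$ changes. So the two numbers $\phi_b(s)=\mathbb Ee^{\langle s,X_i^b\rangle}$ have ratio in $[e^{-\varepsilon},e^\varepsilon]$.

Let $f_b(h)=\Pr[X_i^b=h]\,e^{-14T\|h\|_1}$ for $h\in H_i^b$, and $f_b(h)=0$ elsewhere. Given $\|t\|_\infty\le7T$, put $s=t-14T\cdot\mathbf 1\in[-21T,-7T]^k$. Then $\hat f_b(t)$ is the contribution of the heavy outputs to $\phi_b(s)$.

By Jensen's inequality, $\phi_b(s)\ge e^{-21Tm}=e^{-3.5MT}$. The outputs outside $\Delta$ contribute at most $e^{-7MT}$. Those in $\Delta\setminus H_i^b$ contribute at most $\beta|\Delta|\le e^{-7MT}$. Hence
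$$(1-2e^{-3.5MT})\,\phi_b(s)\le\hat f_b(t)\le\phi_b(s).$$
Since $MT=\chi L/16$, the factor on the left is at least $e^{-\varepsilon}$ for large $n$. ∎

### 4.2 From Accuracy to Decodability

An *obstruction* for user $i$ is a list of distinct pairs $(h_1,b_1),\dots,(h_r,b_r)$ with $h_l\in H_i^{b_l}$, together with a vector $a\in\mathbb Z^r$ such that
$$\sum_la_l=0,\qquad\sum_la_lh_l=0,\qquad\sum_la_lb_l\ne0.\tag{10}$$
It describes a way to change the true sum without changing what the analyzer sees.

*Proof of Lemma 13.* Suppose that the conclusion of (a) or (b) fails. We first find one obstruction, with $\|a\|_1\le n^{\chi/4}$, that is shared by $N\ge n^{1-\chi/2}$ users.

**A common obstruction.** In case (a), every user has an obstruction $(h,1),(h,0)$ with $a=(1,-1)$. There are at most $|\Delta|\le n^{\chi/16}$ choices of $h$, so the pigeonhole principle applies.

In case (b), for every user $i$ the linear system $w(h)=b$, over all $b$ and $h\in H_i^b$, has no affine solution $w$. Hence $(0,\dots,0,1)$ lies in the span of the vectors $(1,h,b)\in\mathbb Z^{k+2}$. Choose a basis of this span from among these vectors. It has $r\le k+2$ elements.

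Cramer's rule, applied to an invertible $r\times r$ submatrix, writes a nonzero integer multiple of $(0,\dots,0,1)$ as an integer combination of the basis. Each coefficient is a determinant whose columns have $\ell_1$-norm at most $M+2$. This gives an obstruction with $\|a\|_1\le(k+2)(M+2)^{k+2}$.

Fix one such $a$ for each basis. There are at most $(2(M+1)^k+1)^{k+2}$ possible bases. This number and the bound on $\|a\|_1$ are both $\exp(O(\ln^3L))=n^{o(1)}$, so the pigeonhole principle applies again.

**A common obstruction forces large error.** Let the inputs be independent uniform bits. For each of the $N$ users, the pair (output, input) equals $(h_l,b_l)$ with probability at least $\beta/2$. Using independent extra coins, *mark* some of these occurrences, so that each of the $N$ users is marked with *type* $l$ with probability exactly $\beta/2$.

Let $J$ record the set of marked users, and the inputs and outputs of all unmarked users. Let $c\in\mathbb Z^r$ count the marked users of each type. Given $J$, the types of the marked users are independent and uniform on $[r]$.

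Fix $l\ne l'$ and put $S=c_l+c_{l'}$, so that $S\sim\mathrm{Bin}(N,\beta)$. Given $J$ and the other $r-2$ counts, $S$ is determined and $c_l\sim\mathrm{Bin}(S,1/2)$. The total variation distance between this binomial and its shift by one equals its largest probability, which is at most $(S+1)^{-1/2}$. Therefore
$$d_{\mathrm{TV}}\big((J,c),(J,c+e_l-e_{l'})\big)\le\sqrt{\mathbb E\frac1{S+1}}\le\frac1{\sqrt{N\beta}}.$$
Let $\ell=\lfloor\sqrt{N\beta}/\|a\|_1\rfloor$. Since $\sum_la_l=0$, the vector $\ell a$ is a sum of $\ell\|a\|_1/2$ vectors of the form $e_l-e_{l'}$. By the triangle inequality, $(J,c)$ and $(J,c+\ell a)$ are at distance at most $1/2$. Writing $P$ for the law of $(J,c)$, we get
$$\sum_{J,c}\min\{P(J,c),P(J,c+\ell a)\}\ge1/2.$$

By (10), the outcomes $(J,c)$ and $(J,c+\ell a)$ give the same view $V$, while their true sums differ by at least $\ell$. So the analyzer's conditional expected errors on these two outcomes add up to at least $\ell$. Summing with the weights above shows that twice its expected error is at least $\ell/2$. The error is thus at least
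$$\ell/4\ge\lfloor n^{1/2-3\chi/4}\rfloor/4>n^{1/2-\chi}$$
for large $n$, a contradiction. ∎

### 4.3 A Concentrating Tilt

The following lemma prepares the proof of Lemma 14.

**Lemma 15.** *Let $f\ge0$ be nonzero and supported in $\Delta$, and let $Z$ be valid. There are $h^*\in\mathrm{supp}\,f$ and $t^*$ with $\|t^*\|_\infty\le6T$ such that $q(z)=f(h^*+z)e^{\langle t^*,z\rangle}/f(h^*)$ satisfies*
$$\sum_{z\in\mathbb Z^k}q(z)\,e^{3\|z\|^2/(4C)}\le Z.\tag{11}$$

*Proof.* Let $\kappa_0,\kappa_1,\ldots\ge0$ be numbers with sum at most $4T$, to be chosen below. Define
$$\Psi(h)=\frac{\|h\|^2}C+\sum_{i=1}^k\sum_{j=0}^{\lfloor M\rfloor}\kappa_j|h_i-j|.$$
Let $h^*$ maximize $f(h)e^{\Psi(h)}$, and set
$$t_i^*=\frac{2h_i^*}C+\sum_{j=0}^{\lfloor M\rfloor}\kappa_j\,\mathrm{sign}(h_i^*-j),$$
where $\mathrm{sign}(0)=0$. Then $|t_i^*|\le2T+4T$.

Expand the quadratic, apply convexity to the terms with $j\ne h_i^*$, and keep the terms with $j=h_i^*$ exactly. This gives
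$$\Psi(h^*+z)\ge\Psi(h^*)+\langle t^*,z\rangle+\frac{\|z\|^2}C+\sum_i\kappa_{h_i^*}|z_i|.$$
By maximality of $h^*$, it follows that $q(z)\le\exp(-\|z\|^2/C-\sum_i\kappa_{h_i^*}|z_i|)$. So the left side of (11) is at most
$$\prod_{i=1}^k\ \sum_{z\in\mathbb Z}\exp\Big(-\frac{z^2}{4C}-\kappa_{h_i^*}|z|\Big).\tag{12}$$

If $Z=(1+4\sqrt C)^k$, take all $\kappa_j=0$. Each factor of (12) is then at most $1+\sqrt{4\pi C}\le1+4\sqrt C$.

If $T\ge\ln(2k+1)$ and $Z=e^{1+C}$, take
$$\kappa_0=\ln(2k+1),\qquad\kappa_j=\ln\frac{e^{j/T}+1}{e^{j/T}-1}\quad(j\ge1).$$
Their sum is at most $T+T\int_0^\infty\ln\frac{e^x+1}{e^x-1}\,dx=(1+\pi^2/4)T\le4T$. Moreover,
$$\sum_{z\in\mathbb Z}e^{-\kappa_j|z|}=\frac{e^{\kappa_j}+1}{e^{\kappa_j}-1}=\begin{cases}1+1/k&j=0,\\ e^{j/T}&j\ge1.\end{cases}$$
Hence (12) is at most $(1+1/k)^ke^{\|h^*\|_1/T}\le e^{1+C}$. ∎

### 4.4 Exhausting the Dimensions: Proof of Lemma 14

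Apply Lemma 15 to $f=f_0+f_1$, and put $q_b(z)=f_b(h^*+z)e^{\langle t^*,z\rangle}/f(h^*)$, so that $q=q_0+q_1$. The supports are disjoint and the hypotheses are symmetric in $f_0,f_1$. We may therefore assume $q_0(0)=1$ and $q_1(0)=0$. By (9),
$$e^{-2\varepsilon}\le\hat q_1(t)/\hat q_0(t)\le e^{2\varepsilon}\qquad\text{whenever }\|t\|\le T.\tag{13}$$
In particular, $\hat q_1(0)\ge e^{-2\varepsilon}$.

**Proof of (a).** Take $Z=e^{1+C}$. Every point in the support of $q_1$ has norm at least one, so (11) gives $e^{-2\varepsilon}\le e^{1+C-3/(4C)}$. Thus either $C>1$ or $3/(4C)\le2+2\varepsilon$. In both cases $C\ge1/(4+4\varepsilon)$.

**Proof of (b).** Translating the decoding function by $h^*$ gives a *linear* function $w$ that equals $b$ on $\mathrm{supp}\,q_b$.

If $\|z\|\ge4C\|t\|$, then $\langle t,z\rangle\le\|z\|^2/(4C)$. So (11) implies the tail bound
$$\sum_{\|z\|>\lambda}q(z)e^{\langle t,z\rangle}\le Ze^{-\lambda^2/(2C)}<\tau\qquad\text{whenever }\lambda\ge\max\{KC,\,4C\|t\|\}.\tag{14}$$
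Since $\hat q_1(0)\ge e^{-2\varepsilon}>\tau$, there is a point $z_1\in\mathrm{supp}\,q_1$ with $1\le\|z_1\|\le KC$. In particular $KC\ge1$. The next claim supplies further points.

**Claim 16.** *Let $F\subseteq\mathbb R^k$ be a subspace, and let $u\in F$ satisfy $\langle u,z\rangle=w(z)$ for all $z\in F$. If $6\varepsilon\|u\|\le T$, then some $z\in\mathrm{supp}\,q\setminus F$ has $\|z\|\le KC\max\{1,\|u\|\}$.*

*Proof.* Suppose not. Since $K\ge24\varepsilon$, we may apply (14) with $\lambda=KC\max\{1,\|u\|\}$, both at $t=0$ and at $t=-6\varepsilon u$. At each of these tilts, the points outside $F$ contribute less than $\tau$ to $\hat q(t)$.

Let $Q_b=\sum_{z\in F}q_b(z)$, and note that $Q_0\ge1$. At $t=0$, inequality (13) gives
$$Q_1\le e^{2\varepsilon}(Q_0+\tau)\le e^{2\varepsilon}(1+\tau)Q_0.$$
On $F$, the tilt $t=-6\varepsilon u$ leaves $q_0$ unchanged and multiplies $q_1$ by $e^{-6\varepsilon}$. So (13) at this tilt gives
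$$Q_0\le e^{2\varepsilon}(e^{-6\varepsilon}Q_1+\tau)\le\big(e^{-2\varepsilon}(1+\tau)+e^{2\varepsilon}\tau\big)Q_0<(e^{-2\varepsilon}+2e^{2\varepsilon}\tau)Q_0=Q_0,$$
a contradiction. ∎

Put $A_j=(3KC)^{2^{j-1}-1}$. Then $1=A_1\le A_2\le\cdots$ and $A_{j+1}=3KC\,A_j^2$. We will show that
$$T<6\varepsilon A_k.\tag{15}$$

Assume otherwise. We extend $z_1$ to a linearly independent sequence $z_1,z_2,\dots$ in $\mathrm{supp}\,q$. Given $z_1,\dots,z_j$, define:

- $F_j$, their span;
- $u_j\in F_j$, the vector representing $w$ on $F_j$;
- $v_j$, the $j$-dimensional volume of the parallelepiped they generate.

The Gram determinant $v_j^2$ is a positive integer, so $v_j\ge1$. We maintain the invariant
$$v_j\|u_j\|\le A_j.$$
It holds for $j=1$, because $u_1=z_1/\|z_1\|^2$.

Suppose it holds for some $j\le k$. Then $\|u_j\|\le A_j\le A_k\le T/(6\varepsilon)$. Claim 16 gives a point $z=z_{j+1}\notin F_j$ with $\|z\|\le KCA_j$. Let $z^\perp$ be its component orthogonal to $F_j$. Then
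$$v_{j+1}=v_j\|z^\perp\|,\qquad u_{j+1}=u_j+\big(w(z)-\langle u_j,z\rangle\big)\frac{z^\perp}{\|z^\perp\|^2}.$$
We have $w(z)\in\{0,1\}$ and $1=\langle u_j,z_1\rangle\le KC\|u_j\|$. Therefore
$$v_{j+1}\|u_{j+1}\|\le v_j\big(2\|u_j\|\|z\|+1\big)\le v_j\|u_j\|\,(2KCA_j+KC)\le3KC\,A_j^2=A_{j+1}.$$
So the invariant persists. At $j=k$, however, this step produces a point outside $F_k=\mathbb R^k$. This contradiction proves (15).

Finally, substitute $C=M/T$ in (15) and use $6\varepsilon\le3K$. We obtain
$$T^{2^{k-1}}<(3K)^{2^{k-1}}M^{2^{k-1}-1}.$$
Multiplying by $M^{2^{k-1}}$ gives $\big(MT/(3K)\big)^{2^{k-1}}<M^{2^k-1}$, which is (b). ∎

## 5 From Messages to Bits

*Proof of Theorem 3.*

**Upper bounds.** Use Theorem 5 with $\varepsilon'=\varepsilon/2$ and $k=k_0=O_\varepsilon(\log\log\log n)$. For large $n$, the error is at most $1/\sinh(\varepsilon/2)+1/n\le2/\varepsilon$. Each user sends $O_\varepsilon(2^{-j}\sqrt{\log n})$ copies of symbol $j$.

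Writing every symbol with $\lceil\log k_0\rceil$ bits gives Part 1. Writing symbol $j$ as the string $1^{j-1}0$ gives Part 2, because $\sum_jj2^{-j}=2$.

**Lower bound in Part 1.** Each message costs at least one bit, so equal-length messages over $k$ symbols cost $\Omega(\log(k+1))$ bits each. By Theorem 10, the number of bits is
$$\Omega_{\varepsilon,\chi}\big(\min\{L^{\gamma_k}\log(k+1),\,L\}\big).$$
If $k\ge\frac12\log\log L$, this is $\Omega(\sqrt L\log\log\log L)$. If $k<\frac12\log\log L$, then (1) gives $L^{\gamma_k}\ge\sqrt L\cdot2^{\sqrt{\log L}/2}$, which is larger still.

**Lower bound in Part 2.** If users send at most $\ell$ bits, then they send at most $\ell$ messages from an alphabet of fewer than $2^{\ell+1}$ strings. Theorem 10 gives $\ell=\Omega(\min\{\sqrt L,\,L/(\ell+1)\})$, and hence $\ell=\Omega(\sqrt L)$. ∎

## 6 Conclusion and Open Questions

For fixed $\varepsilon$, we have determined the bit complexity of accurate non-interactive pure-DP binary summation, and its message complexity for every alphabet size up to $2^{\sqrt{\log n}}$. Several questions remain.

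- Our dependence on $\varepsilon$ is tight when $k$ and $\varepsilon$ are fixed before $n$ grows. What is the trade-off when $\varepsilon$ decreases with $n$?
- For fixed $k$ and a given error, does the optimal number of messages divided by $(\log n)^{\gamma_k}$ converge?
- The MGF condition relies on the independence of the users' outputs. How do the exponents change with two rounds?
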